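\documentclass{amsart}

\usepackage{amssymb}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}

\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{{\mathbf E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\G}{\mathcal{G}_U}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title[Closing a pair trade: a short verification proof]
{Closing a pair trade with bounded jumps: a short proof of the
verification theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a pair trade an investor buys one asset, sells another short, and must
decide when to close the position. Larsson, Lindberg and Warfheimer studied
this decision under a stop-loss rule, for a spread of Ornstein-Uhlenbeck type
with bounded, symmetric compound Poisson jumps. They proved that a classical
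solution of the associated free boundary problem is the value function,
provided that it dominates the payoff and is superharmonic above the free
boundary. We give a short proof of their theorem under the same hypotheses.
We apply Dynkin's formula to translates of a second antiderivative of the
solution, and differentiate twice with respect to the translation. No local
times, generalized It\^o formula or elliptic regularity theory are needed.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

An investor who expects the gap between two related asset prices to close can
buy the cheap asset and sell the expensive one short. The profit of such a
pair trade depends only on the spread between the two positions, and the
question is when to take it. An empirical study of the strategy can be found
in \cite{GGR}.

A mean reverting Gaussian model for the spread was put forward in \cite{EHM},
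and the optimal closing problem for an Ornstein-Uhlenbeck spread was treated
in \cite{ELT}. Larsson, Lindberg and Warfheimer \cite{LLW} added jumps. Their
model is built from three independent ingredients:
\begin{itemize}
\item[--] $W$, a standard Brownian motion;
\item[--] $N$, a Poisson process of rate $\lambda>0$;
\item[--] $X_1,X_2,\dots$, independent jump sizes, all with the same
continuous symmetric density $\varphi$, supported in a bounded interval
$(-J,J)$.
\end{itemize}
Put $C_t=\sum_{k=1}^{N_t}X_k$, and let $\mathbb F$ be the completed filtration
of $(W,C)$. For constants $\mu,\sigma>0$, the spread $U$ solves
\begin{equation}\label{eq:sde}
dU_t=-\mu U_t\,dt+\sigma\,dW_t+dC_t .
\end{equation}
Its generator is
\begin{equation}\label{eq:gen}
\begin{split}
\G f(x)&=\frac{\sigma^2}{2}f''(x)-\mu xf'(x)+\I f(x),\\
\I f(x)&=\lambda\int_{-J}^{J}\big(f(x+y)-f(x)\big)\varphi(y)\,dy .
\end{split}
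\end{equation}

The investor fixes a stop-loss level $a<0$ and closes the trade no later than
at $\tau_a=\inf\{t\geq0:U_t\leq a\}$. Writing $\E_x$ for expectation given
$U_0=x$, the value of the trade is
\begin{equation}\label{eq:V}
V(x)=\sup_\tau\E_x[U_{\tau_a\wedge\tau}],\quad x\in\RR,
\end{equation}
where $\tau$ ranges over the stopping times of $U$, finite or not. A natural
candidate for the best rule is $\tau_b=\inf\{t\geq0:U_t\geq b\}$ for a suitable
$b>a$. This leads to the free boundary problem
\begin{equation}\label{eq:FBP}
\begin{aligned}
\G u(x)&=0, && x\in(a,b),\\
u(x)&=x, && x\notin(a,b),\\
u'(b)&=1.
\end{aligned}
\end{equation}
We call $(u,b)$ a classical solution if $b>a$, $u\in C(\RR)\cap C^2(a,b)$ and
\eqref{eq:FBP} holds. The main result of \cite{LLW}, Theorem~1.1 there, is the
following verification theorem.

\begin{theorem}\label{thm:ver}
Let $(u,b)$ be a classical solution of \eqref{eq:FBP} such that
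\begin{itemize}
\item[a)] $\G u(x)\leq0$ for every $x>b$,
\item[b)] $u(x)\geq x$ for every $x\in\RR$.
\end{itemize}
Then $u(x)=V(x)=\E_x[U_{\tau_a\wedge\tau_b}]$ for every $x\in\RR$.
\end{theorem}

If $u$ were of class $C^2$, this would follow from Dynkin's formula by the
classical comparison argument of optimal stopping, see \cite{PS}. The
difficulty is that $u'$ may jump at $a$ and $u''$ may jump at $b$. One cannot
simply redefine $u$ below $a$, since this changes $\I u$ above $a$.

In \cite{LLW} the regularity of $u$ up to the boundary is drawn from the theory
of elliptic integro-differential problems \cite{GM}. The function $u$ is then
written as a difference of convex functions, the Meyer-It\^o and occupation
time formulas are applied, and a separate lemma shows that the local time at
$a$ vanishes up to $\tau_a$. The other established route, that of
\cite[Ch.~2]{OS}, rests on a theorem on approximation by smooth functions. It
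requires uniform integrability, and also that the process spends zero time on
the free boundary. A condition of the latter kind also appears in the change of
variable formula for $C^1$ functions in \cite{CD}.

Our proof uses none of these results. If $F''=u$, then all translates
$F(\cdot+z)$ are of class $C^2$, simply because $u$ is continuous. Hence they
satisfy Dynkin's formula, and two differentiations from the right at $z=0$ turn
it into Dynkin's formula for $u$. This is related to the one-sided smoothing by
which It\^o's formula is classically extended to convex functions
\cite[Ch.~IV]{Protter}, since a second forward difference quotient of $F$ is a
one-sided average of $u$. The concluding comparison is the usual one, as in
\cite{LLW}. We also prove that $\tau_a$ is finite, a point left implicit there.

Section~\ref{sec:proof} contains the whole proof of Theorem~\ref{thm:ver}. In
Section~\ref{sec:cond} we observe that condition a) can be dropped when
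$\varphi$ is nonincreasing on $[0,\infty)$. We do not address the existence of
a solution of \eqref{eq:FBP}.

\section{Proof of Theorem \ref{thm:ver}}\label{sec:proof}

We need one result from stochastic calculus, the standard consequence of
It\^o's formula for $C^2$ functions. See \cite[Ch.~1]{OS}, or combine
\cite[Theorem~3]{KY} with optional sampling.

\begin{theorem}[Dynkin's formula]
If $f\in C^2(\RR)$ has compact support and $T$ is a bounded
$\mathbb F$-stopping time, then
\begin{equation}\label{eq:dynkin}
\E_x[f(U_T)]=f(x)+\E_x\int_0^T\G f(U_s)\,ds .
\end{equation}
\end{theorem}

For a starting point $x>a$ and positive integers $n>x$, put
\[
\theta_n=n\wedge\inf\{t\geq0:U_t\notin(a,n)\}.
\]
The paths of $U$ are bounded on bounded time intervals. Therefore
$\theta_n\uparrow\tau_a$, and $\theta_n=\tau_a$ for all large $n$ if
$\tau_a<\infty$. As the jumps are bounded by $J$, a stopping time
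$T\leq\theta_n$ satisfies
\begin{equation}\label{eq:range}
a<U_s<n\quad\text{for } s<T,\qquad a-J\leq U_T\leq n+J .
\end{equation}
For such $T$, formula \eqref{eq:dynkin} involves $f$ only on $[a-J,n+J]$, and so
it holds for every $f\in C^2(\RR)$.

Now let $(u,b)$ be as in Theorem~\ref{thm:ver}. The function $\I u$ is
continuous on $\RR$, and on $(a,b)$ the equation $\G u=0$ reads
\[
\big(e^{-\mu y^2/\sigma^2}u'(y)\big)'
=-2\sigma^{-2}e^{-\mu y^2/\sigma^2}\,\I u(y).
\]
Hence $u'$ is bounded on $(a,b)$, and by $\G u=0$ so is $u''$. The limit
$u'(b-)$ therefore exists, and by the mean value theorem it equals $u'(b)=1$.
Since $u'=1$ on $[b,\infty)$, we conclude that
\begin{equation}\label{eq:reg}
u'\text{ is bounded, Lipschitz and right differentiable on }(a,\infty).
\end{equation}
We let $u''(b)$ stand for the right derivative of $u'$ at $b$, which is $0$.
Then $\G u$ is right continuous at $b$, so \eqref{eq:FBP} and a) give
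\begin{equation}\label{eq:sign}
\G u=0\ \text{ on }(a,b),\qquad \G u\leq0\ \text{ on }[b,\infty).
\end{equation}

\begin{lemma}\label{lem:dynkin}
Let $x>a$. Formula \eqref{eq:dynkin} holds with $f=u$ for every stopping time
$T\leq\theta_n$.
\end{lemma}

\begin{proof}
Choose $F\in C^2(\RR)$ with $F''=u$. For $0\leq z<1$, apply \eqref{eq:dynkin}
to $F(\cdot+z)$. Since $\I$ commutes with translations, we obtain
\begin{multline*}
\E_x[F(U_T+z)]=F(x+z)\\
+\E_x\int_0^T\Big(\frac{\sigma^2}{2}u(U_s+z)-\mu U_sF'(U_s+z)
+\I F(U_s+z)\Big)\,ds .
\end{multline*}
The functions $F$ and $\I F$ belong to $C^2(\RR)$, with $(\I F)''=\I u$, and by
\eqref{eq:range} they are evaluated on a bounded interval. The functions $u$
and $F'$ are evaluated only on $(a,n+1)$, where \eqref{eq:reg} applies. So each
of the four functions has a bounded, Lipschitz and right differentiable
derivative on the interval where it is evaluated. Moreover, $T$ and the factor
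$U_s$ are bounded. By bounded convergence we may thus differentiate twice from
the right in $z$, under the expectation and the integral. At $z=0$ this gives
\[
\E_x[u(U_T)]=u(x)+\E_x\int_0^T\Big(\frac{\sigma^2}{2}u''(U_s)
-\mu U_su'(U_s)+\I u(U_s)\Big)\,ds. \qedhere
\]
\end{proof}

\begin{remark}
Translating to the right handles both singular points at once. The arguments
$U_s+z$ never meet the corner at $a$. At $b$ the right derivative of $u'$
exists, so it does not matter how much time $U$ spends there. The smooth fit
condition $u'(b)=1$ is what makes $u'$ Lipschitz across $b$.
\end{remark}

\begin{lemma}\label{lem:finite}
If $x>a$, then $\E_x[\tau_a]<\infty$.
\end{lemma}

\begin{proof}
We use an exponential test function, as is customary for exit times. Let
$\gamma=2\mu(1-a)/\sigma^2$ and $h(y)=e^{-\gamma y}-\gamma^2y$. Since $h$ is
convex and $\varphi$ has mean zero, $\I h\geq0$. Hence, for $y>a$,
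\[
\G h(y)\geq\mu\gamma\big((1+y-a)e^{-\gamma y}+\gamma y\big)
\geq\mu\gamma\big(e^{-\gamma y}+\gamma y\big)\geq\mu\gamma .
\]
As $h$ is decreasing, \eqref{eq:dynkin} and \eqref{eq:range} yield
$\mu\gamma\,\E_x[\theta_n]\leq h(a-J)-h(x)$. Let $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ver}]
If $x\leq a$, then $\tau_a=0$ and all three quantities equal $x$. Let $x>a$,
let $\tau$ be any stopping time, and put $T_n=\tau\wedge\theta_n$. By
Lemma~\ref{lem:finite}, almost surely $T_n=\tau_a\wedge\tau$ for all large $n$.
Condition b), Lemma~\ref{lem:dynkin} and \eqref{eq:sign} give
\[
\E_x[U_{T_n}]\leq\E_x[u(U_{T_n})]
=u(x)+\E_x\int_0^{T_n}\G u(U_s)\,ds\leq u(x).
\]
Since $U_{T_n}\geq a-J$, Fatou's lemma shows that
$\E_x[U_{\tau_a\wedge\tau}]\leq u(x)$. Thus $V(x)\leq u(x)$.

Now take $\tau=\tau_b$. Then $U_s\in(a,b)$ for $s<T_n$, so the integral vanishes
and $\E_x[u(U_{T_n})]=u(x)$. We have $a-J\leq U_{T_n}\leq\max(x,b+J)$, and
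$U_{\tau_a\wedge\tau_b}\notin(a,b)$ by right continuity. Bounded convergence and
\eqref{eq:FBP} therefore give
\[
u(x)=\E_x[u(U_{\tau_a\wedge\tau_b})]=\E_x[U_{\tau_a\wedge\tau_b}]\leq V(x).
\qedhere
\]
\end{proof}

\section{The conditions of the verification theorem}\label{sec:cond}

In \cite{LLW} the conditions a) and b) are examined numerically. For unimodal
jump densities it is enough to check the second one.

\begin{prop}
Suppose that $\varphi$ is nonincreasing on $[0,\infty)$. Then a classical
solution of \eqref{eq:FBP} which satisfies b) also satisfies a).
\end{prop}

\begin{proof}
The derivation of \eqref{eq:reg} did not use a), and we keep the convention
$u''(b)=0$. Put $v(y)=u(y)-y\geq0$. For $x\geq b$ we have
\[
\G u(x)=-\mu x+\lambda\int_a^b v(y)\varphi(x-y)\,dy,
\]
which decreases in $x$. Letting $x\uparrow b$ in $\G u(x)=0$, we see that
$u''(b-)$ exists and that $\G u(b)=-\frac12\sigma^2u''(b-)$. Finally,
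$u''(b-)\geq0$, because $v\geq0$ and $v(b)=v'(b)=0$.
\end{proof}

\begin{remark}
None of our arguments uses the continuity of $\varphi$, so they cover the
truncated normal density in the computations of \cite{LLW}. For that density,
the failure of a) displayed in Figure~3.3 of the arXiv version of \cite{LLW}
cannot occur for an exact solution satisfying b).
\end{remark}

\end{document}
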